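# When Four Units per Group Identify the Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data from many small groups, maintaining only random sampling within groups and group-level unconfoundedness. We show that four units per group point-identify the overall average treatment effect if the true distribution of treatments and covariates satisfies overlap and a two-stage completeness condition. Neither condition is imposed on competing explanations of the data, because the distribution of four units reveals whether both hold. Completeness holds for logit and probit assignment with bounded group intercepts that are arbitrarily related to continuous, exponential-family covariates. It also holds for a topologically generic population with a continuous covariate. Three units generically fail to identify the effect. Under smoothness, strong overlap and bounded outcomes, we give finite-sample confidence intervals that are valid whether or not the effect is identified. They shrink to a point at generic populations. Their length has the optimal order at interior populations that admit exact, smooth weighting and outcome functions.

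**Keywords**: fixed effects, groups, unconfoundedness, completeness, mixtures, moment problems.

## 1 Introduction

Causal analyses of grouped data often start from the restriction

$$W_i\ \perp\!\!\!\perp\ \big(Y_i(0),Y_i(1)\big)\ \big|\ X_i,\ L_g. \tag{1.1}$$

Here $W_i$ is a binary treatment, $Y_i(0)$ and $Y_i(1)$ are potential outcomes, $X_i$ are covariates, and $L_g$ labels the school, hospital or market that contains unit $i$. With large groups and overlap, (1.1) identifies $\tau=\mathbb E[Y_i(1)-Y_i(0)]$ one group at a time. With small groups this argument fails, because the propensity score of a group cannot be estimated.

Arkhangelsky and Imbens (2024) respond by assuming that the within-group distribution of $(W_i,X_i)$ lies in an exponential family with a known sufficient statistic. This justifies controlling for group averages, as in Mundlak (1978). It identifies an average effect for a subpopulation that depends on the sampling scheme, and they note that $\tau$ itself is in general not identified. Other approaches assume finitely many group types or an injective operator. In each case the conclusion rests on a maintained assumption about unobserved heterogeneity. We ask what can be learned without one, and obtain two sets of results.

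The first concerns identification. We allow every population that satisfies (1.1) and random sampling within groups to compete as an explanation of the data. Suppose the true population has overlap and satisfies a two-stage completeness condition. We show that every competitor with the same distribution of four units has the same distribution of group propensity scores, and the same $\tau$ (Theorem 1). The heterogeneity may be continuous and of any dimension.

The condition covers familiar models. It holds when continuous covariates follow an exponential family with bounded group parameters, and treatment follows a logit or probit rule that depends on the covariates and on a bounded group intercept. If the slopes also vary, within a compact set that excludes zero, ten units suffice for any number of covariates (Theorem 2). The researcher does not need to know that any of these models is correct.

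The number four cannot be lowered. Three units fail whenever, with positive probability, two groups have a bounded likelihood ratio and are strictly ordered in propensity scores and mean outcomes (Theorem 3). In a nonparametric class with a continuous covariate, the smallest identifying group size is generically exactly four (Theorem 4).

The second set of results concerns inference. We estimate $\tau$ with a doubly robust score and use the same groups to estimate a bound on its bias. Under Hölder smoothness, strong overlap and bounded outcomes, the resulting interval is valid in finite samples without any completeness assumption (Theorem 5). Theorem 6 gives a lower bound on the length of any valid interval, which ours attains when exact, smooth weighting and outcome functions exist.

## 2 Examples

### 2.1 No covariates

Suppose half of the groups treat each unit with probability $e_g=1/4$, and the other half with probability $e_g=3/4$. Then $e_g(1-e_g)=3/16$ in every group. For two units of the same group it follows that

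$$\tau=\tfrac{16}{3}\,\mathbb E[(W_1-W_2)Y_1]. \tag{2.1}$$

This appears to require prior knowledge of the assignment mechanism. However, $\mathbb E[e_g^k]=\mathbb E[W_1\cdots W_k]$, so groups of four reveal that

$$\mathbb E\big[\big(e_g(1-e_g)-\tfrac{3}{16}\big)^2\big]=0.$$

Hence (2.1) holds in every population that fits the data.

Groups of three do not reveal this. If $e_g$ equals $0$, $1/2$ and $1$ with probabilities $1/8$, $3/4$ and $1/8$, its first three moments are the same, yet a quarter of the groups have no overlap.

### 2.2 Covariates

A continuous covariate lets the same idea work with a continuum of group types. Let $\Lambda$ be the logistic distribution function, and suppose

$$X_i\mid L_g\sim\mathcal N(v_g,1),\qquad \mathrm{pr}(W_i=1\mid X_i,L_g)=\Lambda(\alpha_g+X_i), \tag{2.2}$$

where $(v_g,\alpha_g)$ has any compactly supported distribution.

First let $v_g=0$. The conditional means $\mathbb E[h(W_i,X_i)\mid L_g]$ then approximate every square-integrable function of $\alpha_g$. In particular, the product of two conditional means can be approximated by a third. The mean squared error of this approximation is a moment of four units, so it is equally small in any population that fits the data. Repeated substitution reduces a product of any length to a single factor. This fixes all moments of the unobserved heterogeneity.

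When $v_g$ varies, one unit is no longer enough for such approximations. Take three intercepts $\alpha_j$ and a nonzero vector $c$ with $\sum_j c_j=\sum_j c_je^{-\alpha_j}=0$. Then for every $x$,

$$\sum_jc_j(e^{-\alpha_j}+e^x)=\sum_jc_j(e^{-\alpha_j}+e^x)\Lambda(\alpha_j+x)=0.$$

The six distributions with $v\in\{0,1\}$ and these intercepts are therefore linearly dependent, and the usual injectivity condition fails. Four units still identify $\tau$. The argument handles $v_g$ first and $\alpha_g$ second, and each stage uses only moments of four units.

### 2.3 Discussion

In (2.2), a change in $\alpha_g$ alters who is treated and leaves the composition of the group unchanged. This is natural when treatment is assigned after groups form. In an exponential family for $(W_i,X_i)$ with $W_i$ among the sufficient statistics, the coefficient on $W_i$ changes the treated share and leaves the covariate distribution within each arm unchanged. This is natural when units are treated first and then sort into groups.

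The two models can have the same propensity scores, yet they differ sharply in what they identify. In the first, four units identify $\tau$. In the second, if that coefficient varies continuously given the others, no finite group size guarantees identification (Proposition 1).

### 2.4 Related Literature

Conditioning on group summaries goes back to Mundlak (1978) and Altonji and Matzkin (2005). Ben-Michael, Feller and Keele (2026) develop balancing weights under the exponential family assumption of Arkhangelsky and Imbens (2024). Chernozhukov et al. (2013) bound average effects in short panels. Bonhomme, Jochmans and Weidner (2026) and Beyhum et al. (2026) reduce incidental parameter bias using a parametric likelihood and a growing group size.

Hu and Schennach (2008), Allman, Matias and Rhodes (2009), and Miao, Geng and Tchetgen Tchetgen (2018) obtain identification from repeated measurements or proxies. They impose rank or completeness conditions on every candidate model. We impose none on the candidates, and our condition on the truth can hold when single-unit injectivity fails. Generic completeness is studied by Chen et al. (2014) and Andrews (2017). Canay, Santos and Shaikh (2013) show that, in instrumental variable models, completeness cannot be confirmed by a test with uniform size control. Our intervals do not use such a test.

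The closest result is that of Vandermeulen and Scott (2019). They prove that a finite mixture with linearly independent components is determined, among finite mixtures, by four draws per group, and that three draws are not enough in general. Theorem 1 removes both finiteness and linear independence. Its proof is an infinite-dimensional, two-stage form of the flat extension idea of Curto and Fialkow (1996).

Our score has the proximal doubly robust form of Cui et al. (2024), with other group members as proxies. Building a confidence set from an estimated squared norm follows Robins and van der Vaart (2006). The lower bound uses a perturbation of the kind in Robins et al. (2009).

## 3 Identification, Estimation, and Inference

### 3.1 Setup

We observe $M$ groups with $n$ units each. For a unit in a generic group $g$, write $Y_i=Y_i(W_i)$, $Z_i=(W_i,X_i)$ and $O_i=(Y_i,W_i,X_i)$. Covariates take values in a standard Borel space. The labels $L_g$ tell the researcher only which units share a group.

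**Assumption 3.1** (Grouped sampling). *Groups are independent and identically distributed. Given $L_g$, the vectors $(Y_i(0),Y_i(1),W_i,X_i)$ in group $g$ are independent and identically distributed.*

**Assumption 3.2** (Group-level unconfoundedness). *Condition (1.1) holds, and $\mathbb E|Y_i(w)|<\infty$ for $w=0,1$.*

A *population* is any distribution that satisfies these two assumptions. A parameter is *identified from $n$ units* at a population if it takes the same value in every population with the same distribution of $(O_1,\dots,O_n)$.

Let $D_g$ be the distribution of $Z_i$ given $L_g$. We call the distribution of $D_g$ across groups the *design*. Define

$$e_g(x)=\mathrm{pr}(W_i=1\mid X_i=x,L_g),\qquad \mu_{wg}(x)=\mathbb E[Y_i(w)\mid X_i=x,L_g].$$

*Overlap* means that $0<e_g(X_i)<1$ almost surely. For a statistic $T_i=t(Z_i)$, let $D_g^T$ be its distribution given $L_g$.

**Definition** (Completeness). *The design is complete of order $m\ge1$ if, for some statistic $T_i$, both implications below hold for all square-integrable $\varphi$:*

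1. *$\mathbb E[\varphi(D^T_g)\mid T_1]=0$ implies $\varphi(D_g^T)=0$;*
2. *$\mathbb E[\varphi(D_g)\mid T_1,Z_2,\dots,Z_{m+1}]=0$ implies $\varphi(D_g)=0$.*

*It is simply complete of order $m$ if $T_i$ can be taken to be constant.*

Simple completeness of order one is the usual injectivity condition. For (2.2) we take $T_i=X_i$. A design that is complete of order $m$ is simply complete of order $m+1$. The definition places no restriction on outcomes.

### 3.2 Identification Results

Proofs of the theorems in this subsection are in Appendix A.

**Theorem 1** (Identification). *Suppose the design of a population is complete of order $m$, and let $n=2m+2$.*

*(i) Every population with the same distribution of $(Z_1,\dots,Z_n)$ has the same design.*

*(ii) Every population with the same distribution of $(O_1,\dots,O_n)$ has the same joint distribution of $(D_g,O_1,\dots,O_{m+1})$.*

By part (i), the distribution of $2m+2$ units determines whether the design is complete of order $m$, and if so, whether it has overlap. By part (ii), we can compute population averages as though each group's propensity score were recorded in the data.

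**Corollary 1.** *Suppose a population has overlap and its design is complete of order $m$. Then $\tau$ and the marginal distributions of $Y_i(0)$ and $Y_i(1)$ are identified from $2m+2$ units. If the potential outcomes are square integrable, so is the variance of the group effects $\tau_g=\mathbb E[Y_i(1)-Y_i(0)\mid L_g]$.*

*Proof.* The propensity score has a version that is jointly measurable in $(D_g,x)$, obtained as a martingale limit along refining finite partitions. By Theorem 1(ii), every competing population has overlap. In each of them $\mathbb E[k(Y_1(1))]=\mathbb E[W_1k(Y_1)/e_g(X_1)]$ for bounded $k$, and the right side is identified. The control arm is symmetric. Finally, $\mathbb E[\tau_g^2]=\mathbb E[\xi_1\xi_2]$, where $\xi_i=W_iY_i/e_g(X_i)-(1-W_i)Y_i/(1-e_g(X_i))$. ∎

Next we verify completeness in index models. The joint distribution of the group parameters is arbitrary apart from the stated bounds.

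**Theorem 2** (Index designs). *Suppose that, given $L_g$, the covariate $X_i\in\mathbb R^d$ has a Lebesgue density proportional to $f_0(x)\exp(v_g^\top S(x))$, where $f_0>0$ on an open ball. Suppose $v_g$ lies in a compact subset of the interior of the natural parameter space, and either $S(X_i)$ has a Lebesgue density or $v_g$ is constant. Let $F$ be a real-analytic distribution function on $\mathbb R$.*

*(a) Let $e_g(x)=F(\alpha_g+\beta(x))$, where $\alpha_g$ is bounded and $\beta(\cdot)$ is continuous and nonconstant on the ball. Then the design is complete of order one, and four units identify $\tau$.*

*(b) Let $e_g(x)=F(\alpha_g+\beta_g^\top x)$, where $(\alpha_g,\beta_g)$ is bounded, $|\beta_g|$ is bounded away from zero, and $F$ has finite moments of all orders. Then the design is complete of order four, and ten units identify $\tau$.*

We now turn to groups of three. Let $P_g$ be the distribution of $O_i$ given $L_g$. Call two groups $g$ and $g'$ *comparable* if $dP_{g'}/dP_g$ exists and is bounded above and away from zero. Call them *ordered* if two conditions hold at almost every $x$:

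- the difference $e_{g'}(x)-e_g(x)$ has a strict sign that does not depend on $x$;
- the differences $\mu_{wg'}(x)-\mu_{wg}(x)$ have a strict sign that depends on neither $x$ nor $w$.

**Theorem 3** (Three units). *Suppose a population has overlap, and two independently drawn groups are comparable and ordered with positive probability. Then $\tau$ is not identified from three units.*

For example, take the design in Theorem 2(a) with $S$ and $\beta$ bounded. Let the outcome be binary with success probability $F(\theta_g+c(W_i,X_i))$, where $c$ is bounded. If two groups differ in both $\alpha_g$ and $\theta_g$ with positive probability, the smallest identifying group size is exactly four.

This behavior is not special to index models. Fix $s>0$ and $0<\kappa<1/4<C_0$. Let $\mathbb K$ be the set of distributions of $O_i$ on $\{-1,1\}\times\{0,1\}\times[0,1]^d$ whose density is at least $\kappa$ and has Hölder-$s$ norm in $x$ at most $C_0$. Give $\mathbb K$ the uniform metric on densities. Populations with $P_g\in\mathbb K$ correspond to probability measures on $\mathbb K$, which we give the weak topology.

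**Theorem 4** (Genericity).

*(i) Among populations with $P_g\in\mathbb K$, those that are simply complete of order one contain a dense $G_\delta$ set. At each of them four units identify $\tau$.*

*(ii) Among the same populations, those at which three units do not identify $\tau$ contain a dense open set.*

*(iii) Let groups be indexed by $u_g$ in a compact metric space $\mathbb U$, with covariate density $f(x,u)>0$ on $[0,1]^d$ and treatment log-odds $\ell(x,u)$. Suppose both functions are continuous, and Lipschitz in $x$ uniformly in $u$. Let $\Gamma$ be a Brownian motion in $C(\mathbb U)$ whose time-one distribution has full support, and fix $\epsilon\ne0$. For almost every path of $\Gamma$, the design with log-odds $\ell(x,u)+\epsilon\Gamma(x_1,u)$ is simply complete of order one for every distribution of $u_g$.*

### 3.3 Discussion

Theorem 4 leaves room for exceptional designs, and the leading exponential family specifications are among them. Let $\pi_g=\mathrm{pr}(W_i=1\mid L_g)$. Let $\Phi_g$ be the pair of covariate distributions among the treated and the untreated in group $g$.

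**Proposition 1** (A freely varying treated share). *Suppose a design has overlap and, with positive probability, the distribution of $\pi_g$ given $\Phi_g$ has infinite support. Then for every $n$ there are two populations with this design and with $|Y_i(w)|\le1$ that have the same distribution of $(O_1,\dots,O_n)$ and different values of $\tau$.*

Consider an exponential family with $W_i$ among its sufficient statistics. The coefficient on $W_i$ does not affect $\Phi_g$, and $\pi_g$ is strictly increasing in it. The proposition therefore applies when this coefficient is continuously distributed given the others.

Our results have three limitations. First, they rely on units being independent and identically distributed within groups, since this is what turns an observable moment into the mean of a square. Second, completeness is sufficient, and we do not claim that it is necessary or that ten is the best number in Theorem 2(b). Third, identification can be weak, because Theorem 4(iii) places identified designs arbitrarily close to those of Proposition 1. For this reason we construct intervals whose coverage does not depend on identification.

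### 3.4 Estimation and Inference

Proofs for this subsection are in Appendix B. Let $f_g$ be the covariate density in group $g$, and define

$$p_{1g}=e_gf_g,\qquad p_{0g}=(1-e_g)f_g,\qquad q_{wg}=\mu_{wg}\,p_{wg}.$$

**Assumption 3.3** (Smoothness and strong overlap). *$X_i\in[0,1]^d$ and $|Y_i(w)|\le1$. For known $s,C_0>0$ and $\kappa\in(0,1)$, every group has $p_{wg}\ge\kappa$, and $p_{wg}$ and $q_{wg}$ have Hölder-$s$ norm at most $C_0$.*

This assumption restricts each group separately and does not link different groups.

Fix $m\ge1$ with $2m+2\le n$. In each group, set aside units 1 and 2 and two further disjoint blocks of $m$ units, with data $O_I$ and $O_J$. Let $\mathbb H$ be an $L^2$-Sobolev space of functions $a(x,o)$ on a box containing the values of $(X_1,O_I)$. Choose its order and scale so that the Hölder-$s$ norm of $a(\cdot,o)$ is at most $\|a\|$ for every $o$.

Write $\bar a_g(x)=\mathbb E[a(x,O_I)\mid L_g]$. For arm $w$, we would like $\bar a_g$ to be the inverse probability of that arm, and $\bar b_g$ to be the outcome regression. The errors are

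$$R_w(a)=\mathbb E\int(p_{wg}\bar a_g-f_g)^2dx,\qquad V_w(b)=\mathbb E\int(q_{wg}-p_{wg}\bar b_g)^2dx.$$

Both errors can be estimated, although they involve functions that are unobserved in every group. Set

$$j=\lceil M^{1/(4s+d)}\rceil,\qquad \delta_M=M^{-2s/(4s+d)}.$$

Let $\Pi(x,x')$ be the kernel of the orthogonal projection in $L^2[0,1]^d$ onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on $j^d$ equal cubes. Write $\mathbb E_M$ for the average over groups and $\mathbf 1_i=\mathbf 1\{W_i=w\}$. Define

$$\hat R_w(a)=\mathbb E_M\Big[\Pi(X_1,X_2)\big(\mathbf 1_1a(X_1,O_I)-1\big)\big(\mathbf 1_2a(X_2,O_J)-1\big)\Big],$$

$$\hat V_w(b)=\mathbb E_M\Big[\Pi(X_1,X_2)\,\mathbf 1_1\mathbf 1_2\big(Y_1-b(X_1,O_I)\big)\big(Y_2-b(X_2,O_J)\big)\Big].$$

For a confidence level $1-\gamma$, let $\lambda=C_1\gamma^{-1/2}\delta_M$. Let $\hat a_w$ and $\hat b_w$ attain

$$\tilde R_w=\min_{a\in\mathbb H}\big\{\hat R_w(a)+2\lambda(1+\|a\|^2)\big\},\qquad \tilde V_w=\min_{b\in\mathbb H}\big\{\hat V_w(b)+2\lambda(1+\|b\|^2)\big\}.$$

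Each problem reduces to a linear system with at most $2M$ unknowns. Define the score

$$\psi_w(a,b)=b(X_1,O_J)+\mathbf 1_1\,a(X_1,O_I)\big(Y_1-b(X_1,O_J)\big).$$

The estimator and the half-length of the interval are

$$\hat\tau=\mathbb E_M\big[\psi_1(\hat a_1,\hat b_1)-\psi_0(\hat a_0,\hat b_0)\big],\qquad \hat\rho=\kappa^{-1}\sum_{w=0,1}(\tilde R_w\tilde V_w)^{1/2}.$$

If a minimum does not exist or is negative, set $\hat\tau=0$ and $\hat\rho=2$.

To describe the length, let

$$R^*_w=\inf_{a\in\mathbb H}\{R_w(a)+3\lambda(1+\|a\|^2)\},$$

define $V_w^*$ in the same way, and put $\rho_M=\kappa^{-1}\sum_w(R_w^*V_w^*)^{1/2}$.

**Theorem 5** (Inference). *There is a constant $C_1$, depending only on $(s,d,C_0)$, such that under Assumptions 3.1–3.3 and for every $M$,*

$$\mathrm{pr}\big(|\hat\tau-\tau|\le\hat\rho\le\rho_M\big)\ge1-\gamma.$$

*As $M\to\infty$ with the population and $\gamma$ fixed:*

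*(i) $\rho_M\to0$ if the design is simply complete of order $m$;*

*(ii) $\rho_M=O(\delta_M)$ if, for each arm, $R_w$ and $V_w$ both attain the value zero on $\mathbb H$, and $\rho_M=O(\delta_M^{1/2})$ if one of them does;*

*(iii) $\rho_M=O(M^{-c})$ for some $c>0$ if groups share a covariate density and $e_g(x)=\Lambda(\alpha_g+\beta^\top x)$, with $\alpha_g$ bounded and $\beta\ne0$.*

By part (i), four units give a shrinking interval at the generic populations of Theorem 4(i). For designs in Theorem 2(a) with varying $v_g$ that satisfy Assumption 3.3, the same guarantee holds with six units.

Both errors in part (ii) attain zero when there are finitely many group types with linearly independent $D_g$ and infinitely differentiable $e_g$ and $\mu_{wg}$. The error $V_w$ also attains zero in the additive fixed effect model $\mu_{wg}(x)=\theta_g+c_w(x)$ with infinitely differentiable $c_w$. In that case take $b(x,o)=c_w(x)+y'-c_{w'}(x')$, where $(y',w',x')$ is one unit of the block.

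The rate $\delta_M$ cannot be improved, even with larger groups of fixed size.

**Theorem 6** (Lower bound). *Fix $n$ and $\gamma<1/3$. Suppose a population satisfies Assumption 3.3 with $(C_0-c_0,\kappa+c_0)$ in place of $(C_0,\kappa)$, and has $\mathrm{var}(Y_i\mid W_i,X_i,L_g)\ge c_0$, for some $c_0>0$. Then there is $c>0$ with the following property. Any interval with coverage at least $1-\gamma$ throughout Assumptions 3.1–3.3 has, at this population, length at least $c\,\delta_M$ with probability at least $1-3\gamma$.*

## 4 Extensions

### 4.1 Outcomes in Place of Covariates

The proof of Theorem 1 does not use the fact that $Z_i$ excludes the outcome. We may therefore take $Z_i=O_i$, with or without covariates. If completeness of order one holds for this choice, four units identify the whole distribution of $P_g$ across groups. Every parameter that is identified from infinitely large groups is then identified from groups of four. Under overlap this includes the distribution of $\tau_g$.

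### 4.2 Checking a Given Estimator

Even without completeness, doubling the group size reveals whether a proposed weighting scheme is valid. Let $\omega$ and $\chi$ be bounded functions of $(Z_1,\dots,Z_k)$. Call the pair *valid* for a design if

$$\mathbb E[W_1\omega Y_1]=\mathbb E[\chi Y_1(1)]$$

in every population with that design and bounded outcomes. In Arkhangelsky and Imbens (2024), $\chi$ is the indicator of the overlap set, and $\omega$ is $\chi$ divided by the propensity score given covariates and group averages.

**Proposition 2** (Doubling). *Let $r(Z_1,\dots,Z_k)=W_1\omega-\chi$. The pair is valid if and only if, for every measurable set $B$,*

$$\mathbb E\big[\mathbf 1_B(X_1)\,r(Z_1,\dots,Z_k)\ \mathbf 1_B(X_{k+1})\,r(Z_{k+1},\dots,Z_{2k})\big]=0.$$

*For every $k$ there is a pair whose validity is not determined by the distribution of $(Z_1,\dots,Z_{2k-1})$.*

## 5 Conclusion

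Random sampling within groups and group-level unconfoundedness can identify the overall average treatment effect without a maintained model of heterogeneity. Given overlap, four units do so for designs that are complete of order one, and the same four units reveal that the design has this property. Three units generically do not. A necessary and sufficient condition for identification at each group size remains open, as does the optimal interval length when exact weighting and outcome functions do not exist.

## Appendix A. Identification results

**Proof of Theorem 1.** For bounded measurable $h$, let $\langle h\rangle$ be the function $D\mapsto\int h\,dD$. Let $\mathcal P_k$ be the linear span of products of $k$ such functions. These spaces increase with $k$ and consist of bounded functions. We call their elements polynomials. By Assumption 3.1,

$$\mathbb E\big[(\langle h_1\rangle\cdots\langle h_k\rangle)(D_g)\big]=\mathbb E[h_1(Z_1)\cdots h_k(Z_k)].\tag{A.1}$$

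Let $\mathcal C\subset\mathcal P_1$ consist of the functions $\langle h\circ t\rangle$. Let $\mathcal W\subset\mathcal P_{m+1}$ be the span of the products $cp$ with $c\in\mathcal C$ and $p\in\mathcal P_m$.

Let $G$ be the true design, and let $G'$ be a design with the same distribution of $(Z_1,\dots,Z_{2m+2})$. By (A.1), the inner products of $L^2(G)$ and $L^2(G')$ agree on $\mathcal P_{m+1}$.

*Step 1: two inclusions carry over to $G'$.* By taking orthogonal complements, completeness says that $\mathcal C$ is dense among the square-integrable functions of $D^T$, and that $\mathcal W$ is dense in $L^2(G)$. Hence, with closures in $L^2(G)$,

$$\mathcal C\cdot\mathcal C\subset\overline{\mathcal C},\qquad \mathcal P_{m+1}\subset\overline{\mathcal W}.\tag{A.2}$$

Since $m\ge1$, both statements concern only distances between elements of $\mathcal P_{m+1}$. They therefore hold in $L^2(G')$, with the same approximating sequences.

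*Step 2: (A.2) implies that $\mathcal W$ is dense in $L^2(G')$.* Take $c,c'\in\mathcal C$ and $p\in\mathcal P_m$. Choose $c_k\in\mathcal C$ with $c_k\to cc'$. Since $p$ is bounded, $c_kp\to c(c'p)$. Multiplication by $c$ is a bounded operator, so it maps $\overline{\mathcal W}$ into itself.

Now take $l\in\mathcal P_1$. We have $l(cp)=c(lp)$, and $lp\in\mathcal P_{m+1}\subset\overline{\mathcal W}$. So multiplication by $l$ also maps $\overline{\mathcal W}$ into itself. As $1\in\mathcal W$, the closure contains every polynomial. The polynomials form an algebra of bounded functions that generates the $\sigma$-field of $D$. They are dense by the functional monotone class theorem.

*Step 3: $G'=G$.* The space $\mathcal P_{m+1}$ is dense in both Hilbert spaces. The identity map on it therefore extends to a unitary operator $U:L^2(G)\to L^2(G')$. With $c_k$ as above,

$$U(cc'p)=\lim_kU(c_kp)=\lim_kc_kp=cc'p=c\,U(c'p).$$

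By density of $\mathcal W$, the operator $U$ commutes with multiplication by every $c\in\mathcal C$. For $l\in\mathcal P_1$ this gives

$$U(l\,cp)=c\,U(lp)=c\,lp=l\,U(cp).$$

So $U$ commutes with multiplication by $l$ as well. Since $U1=1$, it fixes every polynomial $p$, and $\int p\,dG=\int (Up)(U1)\,dG'=\int p\,dG'$. Thus any finite collection of the bounded variables $\langle h\rangle$ has the same joint moments, and hence the same distribution, under $G$ and $G'$. This proves (i).

*Step 4: outcomes.* For $p\in\mathcal P_{m+1}$ and bounded $k$, the quantity $\mathbb E[p(D_g)k(O_1,\dots,O_{m+1})]$ is a moment of $2m+2$ units. It is therefore the same in both populations. Since $\mathcal P_{m+1}$ is dense in $L^2(G)=L^2(G')$, we may replace $p$ by any bounded measurable function of $D_g$. This proves (ii). ∎

**Proof of Theorem 2.** An analytic distribution function takes values in $(0,1)$, so overlap holds. Take $T_i=X_i$. Let $u_g$ collect $v_g$ and the group coefficients of the index, so that $D_g$ is a function of $u_g$. Let $m=1$ in case (a) and $m=4$ in case (b).

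Suppose $\varphi=\varphi(u_g)$ is square integrable and $\mathbb E[\varphi\mid X_1,Z_2,\dots,Z_{m+1}]=0$. Let $A(v)$ be the log normalizing constant. For every $J\subset\{2,\dots,m+1\}$ and almost all covariate values,

$$\mathbb E\Big[\varphi\,\exp\Big(v_g^\top\sum_{i=1}^{m+1}S(x_i)-(m+1)A(v_g)\Big)\prod_{i\in J}e_g(x_i)\Big]=0.$$

Fix $x_2,\dots,x_{m+1}$ outside a null set. If $S(X_i)$ has a density, the left side is an analytic function of $S(x_1)$ that vanishes on a set of positive Lebesgue measure. It therefore vanishes everywhere. Uniqueness of Laplace transforms gives

$$\mathbb E\Big[\varphi\prod_{i\in J}e_g(x_i)\ \Big|\ v_g\Big]=0.$$

If $v_g$ is constant, this conclusion is immediate. The same argument with one unit proves the first implication in the definition of completeness.

For the second implication, fix a bounded function $k$. Let $\nu$ be the signed measure of the index coefficients obtained by weighting groups with $k(v_g)\varphi$. It suffices to show that $\nu=0$ for every $k$.

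(a) By continuity, $\int F(\alpha+t)\,d\nu=0$ for $t$ in an interval. By analyticity this holds for all real $t$. So the convolution of $dF$ with the reflection of $\nu$ is zero, and the Fourier transform of $\nu$ vanishes near the origin. That transform is entire because $\nu$ has compact support. Hence $\nu=0$.

(b) By analyticity,

$$\int\prod_{i\in J}F(\alpha+\beta^\top x_i)\,d\nu=0\quad\text{for all }x_i\in\mathbb R^d\text{ and }J\subset\{2,3,4,5\}.\tag{A.3}$$

We use two factors to isolate the direction $\eta=\beta/|\beta|$, through the hemispherical transform (see Gautier and Kitamura, 2013). Let $y\sim\mathcal N(0,I_d)$ and $N\sim\mathcal N(0,1)$, let $\vartheta$ be a unit vector, and let $He_l$ be the Hermite polynomial of odd degree $l$. Then

$$\lim_{r\to\infty}\mathbb E\big[(2F(\alpha+r\beta^\top y)-1)He_l(\vartheta^\top y)\big]=(\vartheta^\top\eta)^l\,\mathbb E[\mathrm{sign}(N)He_l(N)].$$

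The last expectation equals $\sqrt{2/\pi}\,He_{l-1}(0)\neq0$. The powers $(\vartheta^\top\eta)^l$ span the homogeneous polynomials of degree $l$. By dominated convergence, each of factors 4 and 5 in (A.3) can therefore be omitted or replaced by any odd monomial in $\eta$. Every monomial is a product of at most two odd monomials, so

$$\int\pi(\eta)F(\alpha+\beta^\top x_2)F(\alpha+\beta^\top x_3)\,d\nu=0$$

for every polynomial $\pi$.

Disintegrate $\nu$ into signed measures $\nu_\eta$. Using a countable dense set of $(x_2,x_3)$ and continuity, for almost every $\eta$ we obtain

$$\int F(\alpha+|\beta|t)F(\alpha+|\beta|t')\,d\nu_\eta=0\quad\text{for all }t,t'.$$

The rest is a repeated-measurement argument in the spirit of Kotlarski (1967). Put $\sigma=1/|\beta|$ and $c=-\alpha/|\beta|$, and let $\varepsilon,\varepsilon'$ be independent with distribution $F$. The last display says that the signed distribution of $(c+\sigma\varepsilon,\ c+\sigma\varepsilon')$ under $\nu_\eta$ is zero. Hence

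$$\int\sigma^{2l}\,\mathbb E\big[(\varepsilon-\varepsilon')^{2l}(c+\sigma\varepsilon)^r\big]\,d\nu_\eta=0\quad\text{for all integers }l,r\ge0.$$

We claim that $\int h(\sigma)c^r\,d\nu_\eta=0$ for every continuous $h$ and every $r\geq 0$. If this holds for all smaller exponents, the display reduces to $\int\sigma^{2l}c^r\,d\nu_\eta=0$ for all $l$. Polynomials in $\sigma^2$ are uniformly dense on a compact subset of $(0,\infty)$, so the claim follows by induction. Since $c$ is bounded, $\nu_\eta=0$.

The statements about $\tau$ follow from Corollary 1. ∎

**Proof of Theorem 3.** Any distribution $P$ of $O_i$ with overlap arises from an unconfounded group: given $X_i$, draw each $Y_i(w)$ from the distribution of $Y_i$ given $(W_i=w,X_i)$, independently of $W_i$. Write $\tau(P)$ for the average effect in that group.

Let $P,P'$ belong to comparable and ordered groups, with $1/C\le dP'/dP\le C$ for an integer $C$. Put $\epsilon=1/(2C)$ and $P_t=(1-t)P+tP'$. For $t\in[-\epsilon,1+\epsilon]$, the ratio $dP_t/dP$ lies in $[1/(2C),2C]$. So $P_t$ is a distribution with overlap, and its values of $\mathbb E|Y_i(w)|$ are at most a multiple, depending on $C$, of those under $P$. The function $t\mapsto\tau(P_t)$ is continuous.

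*This function is not a polynomial of degree at most three on $[0,1]$.* Let $p_w$, $p'_w$ and $p_{wt}$ be the densities of $(W_i=w,X_i)$ under $P$, $P'$ and $P_t$ with respect to a common measure. Let $\Delta$ denote the difference between the two groups. The formula for the covariance of a two-point distribution gives

$$\tau(P_t)=(1-t)\tau(P)+t\tau(P')-t(1-t)B(t),$$

where

$$B(t)=\int\frac{p_1p_1'}{p_{1t}}\,\Delta\Big(\frac1e\Big)\,\Delta\mu_1-\int\frac{p_0p_0'}{p_{0t}}\,\Delta\Big(\frac1{1-e}\Big)\,\Delta\mu_0.$$

Because the groups are ordered, both terms of $B$, including the minus sign, have integrands of one common strict sign. Each $1/p_{wt}(x)$ is convex in $t$. At almost every $x$, at least one of them is strictly convex, since $\Delta e(x)\ne0$. So $B$ is strictly convex or strictly concave on $(0,1)$. If $\tau(P_t)$ were cubic, $B$ would be affine.

*The competing population.* For $t_*\in(0,1)$, let $\sum_kw_k\delta_{t_k}$ be the fourth divided difference at the nodes $-\epsilon<0<t_*<1<1+\epsilon$. It annihilates cubics. Its weights $w_k=\prod_{l\ne k}(t_k-t_l)^{-1}$ are negative only at the nodes $0$ and $1$. By the previous paragraph and continuity, $\sum_kw_k\tau(P_{t_k})\ne0$ for some rational $t_*$.

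There are countably many choices of $(C,t_*)$. For one of them, there is an event $E$ of positive probability on which two independent groups are comparable with constant $C$ and this sum has a fixed strict sign.

Now draw two independent groups. On $E$, draw $\xi$ from $\frac12\delta_0+\frac12\delta_1+c\sum_kw_k\delta_{t_k}$, which is a probability measure for small $c>0$. Off $E$, draw $\xi$ from $\frac12\delta_0+\frac12\delta_1$. Let the new group have distribution $P_\xi$.

The product measure $P_t^{\otimes3}$ is cubic in $t$, so the distribution of three units is unchanged. The average effect changes by $c\,\mathbb E[\mathbf 1_E\sum_kw_k\tau(P_{t_k})]\ne0$. ∎

**Proof of Theorem 4.** (i) Let $h_1,h_2,\dots$ be the indicators of a countable algebra that generates the $\sigma$-field of $Z_i$. Every $\langle h\rangle$ is bounded and continuous on $\mathbb K$. So for all positive integers $k,l,r$, the populations with

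$$\inf_h\mathbb E\big[(\langle h_k\rangle\langle h_l\rangle-\langle h\rangle)^2\big]<1/r$$

form an open set. On the intersection of these sets, approximating one factor at a time gives $\mathcal P_2\subset\overline{\mathcal P_1}$. Step 2 in the proof of Theorem 1, with $T_i$ constant, then gives simple completeness of order one.

The intersection contains every finitely supported population whose distributions $D_g$ are linearly independent, because $\mathcal P_1$ then contains every function on the support. It remains to show that these populations are dense.

Finitely supported populations are dense. Given support points $P_1,\dots,P_r$, choose $P_1',\dots,P_r'\in\mathbb K$ with linearly independent $Z_i$-marginals, by slightly perturbing the uniform density. The Gram determinant of the $Z_i$-densities of $(1-t)P_k+tP_k'$ is a polynomial in $t$ that is nonzero at $t=1$. It is therefore nonzero for arbitrarily small $t>0$.

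(ii) All pairs in $\mathbb K$ are comparable. The pairs that are strictly ordered at every $x\in[0,1]^d$ form a nonempty open subset of $\mathbb K^2$. The populations under which two independent groups fall in this subset with positive probability form an open set, by the portmanteau theorem. This set is dense, since we can add small masses at the two members of such a pair. Theorem 3 applies to each population in it.

(iii) Put $t_k=4^{-k}$ and $N_k=2^k(\Gamma(2t_k,\cdot)-\Gamma(t_k,\cdot))$. These are independent copies of $\Gamma(1,\cdot)$. Almost surely, every $h\in C(\mathbb U)$ is the uniform limit of a subsequence of them. Fix a path with this property.

Let $p(t,u)$ be the perturbed density of $(W_i=1,X_i)$ at $x=(t,0,\dots,0)$. Along a subsequence with $N_k\to h$, the Lipschitz conditions give

$$2^k\big(p(2t_k,\cdot)-p(t_k,\cdot)\big)\to\epsilon f(0,\cdot)\Lambda'(\ell(0,\cdot))\,h\quad\text{uniformly}.$$

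The factor multiplying $h$ is continuous and never zero. So the functions $p(t,\cdot)$ span a dense subspace of $C(\mathbb U)$. If $\mathbb E[\varphi(u_g)\mid Z_1]=0$, then $\mathbb E[\varphi(u_g)p(t,u_g)]=0$ for every $t$ by continuity in $x$. Hence $\varphi(u_g)=0$. ∎

**Proof of Proposition 1.** Conditionally on $\Phi_g$, project the constant 1 on $\pi_g,\dots,\pi_g^n$. Write the residual as $r_0=1-\sum_{k=1}^nc_k(\Phi_g)\pi_g^k$, and let $r=r_0/(1+\sum_k|c_k(\Phi_g)|)$. Then $|r|\le1$, and $\mathbb E[r\pi_g^k\mid\Phi_g]=0$ for $1\le k\le n$.

We also have $\mathbb E[r_0\mid\Phi_g]=\mathbb E[r_0^2\mid\Phi_g]$. This is positive when the conditional support is infinite, because $r_0$ is a nonzero polynomial in $\pi_g$. So $\mathbb E[r]>0$.

Set $Y_i(0)=0$ and $Y_i(1)=\sigma_g$, where $\sigma_g\in\{-1,1\}$ is common to the group. Let $\mathbb E[\sigma_g\mid D_g]$ be $r$ in one population and $-r$ in the other. The two values of $\tau$ are $\pm\mathbb E[r]$.

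If no sampled unit is treated, $\sigma_g$ is not observed. A pattern with $k\ge1$ treated units has conditional probability $\pi_g^k(1-\pi_g)^{n-k}$, which is orthogonal to $r$ given $\Phi_g$. Given the pattern, the covariate distribution depends only on $\Phi_g$. The two observed distributions are therefore equal. ∎

**Proof of Proposition 2.** Define the signed measure $I_g(B)=\mathbb E[\mathbf 1_B(X_1)\,r(Z_1,\dots,Z_k)\mid L_g]$. The displayed moment equals $\mathbb E[I_g(B)^2]$. By Assumptions 3.1 and 3.2,

$$\mathbb E[W_1\omega Y_1]-\mathbb E[\chi Y_1(1)]=\mathbb E\int\mu_{1g}\,dI_g.$$

If the moments vanish, then almost surely $I_g$ vanishes on a countable generating algebra, and so $I_g=0$. Conversely, the choice $Y_i(1)=\mathbf 1_B(X_i)I_g(B)$ makes the difference equal to $\mathbb E[I_g(B)^2]$.

For the last claim, take no covariates and let $e_g$ be uniform on $k$ points of $(0,1)$. Let $p$ be the polynomial of degree at most $k-1$ that equals $1/e$ at these points. Take $\chi=1$, and obtain $\omega$ from $p$ by replacing each power $e^l$ with $W_2\cdots W_{l+1}$. Then $I_g=e_gp(e_g)-1$. This nonzero polynomial has degree at most $k$, so it vanishes exactly at the $k$ points, and the pair is valid.

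Interlace these points with $k+1$ new points of $(0,1)$. Add to the distribution of $e_g$ a small multiple of the divided difference of order $2k$ at all $2k+1$ points. This preserves the first $2k-1$ moments and puts positive mass on the new points. The pair is not valid for the resulting design. ∎

## Appendix B. Inference results

**Proof of Theorem 5.** Fix an arm and drop the subscript $w$. Write $|a|_+^2=1+\|a\|^2$.

*Bias.* Conditional independence gives $\mathbb E[\psi(a,b)\mid L_g]=\int\{\bar b_gf_g+\bar a_g(q_g-p_g\bar b_g)\}\,dx$. Also $\mathbb E[Y_1(w)\mid L_g]=\int q_gf_g/p_g\,dx$. Subtracting and applying the Cauchy–Schwarz inequality,

$$\big|\mathbb E[\psi(a,b)]-\mathbb E[Y_1(w)]\big|=\Big|\mathbb E\int\frac{(p_g\bar a_g-f_g)(q_g-p_g\bar b_g)}{p_g}\,dx\Big|\le\kappa^{-1}\big(R(a)V(b)\big)^{1/2}.\tag{B.1}$$

*Uniform deviations.* Let $I_g=p_g\bar a_g-f_g$. Conditional independence gives $\mathbb E[\hat R(a)]=\mathbb E\|\Pi I_g\|_2^2$. The Hölder-$s$ norm of $I_g$ is at most $C|a|_+$. Taylor approximation on each cube then yields

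$$0\le R(a)-\mathbb E[\hat R(a)]=\mathbb E\|I_g-\Pi I_g\|_2^2\le Cj^{-2s}|a|_+^2.$$

Point evaluations on $\mathbb H$ have norm at most one. Each of the two residuals in $\hat R(a)$ is therefore the inner product of $(1,a)\in\mathbb R\oplus\mathbb H$ with a vector of norm at most $\sqrt2$ that does not depend on $a$. Call these vectors $v$ and $v'$. For all $a$ simultaneously,

$$|\hat R(a)-\mathbb E[\hat R(a)]|\le|a|_+^2\,\big\|(\mathbb E_M-\mathbb E)[\Pi(X_1,X_2)\,v\otimes v']\big\|.$$

The last norm is taken in the Hilbert tensor product. Its second moment is at most $4\mathbb E[\Pi(X_1,X_2)^2]/M\le Cj^d/M$, because $f_g\le2C_0$ and $\iint\Pi^2$ equals the rank of the projection.

The same bounds hold for $\hat V$. Likewise, $\psi(a,b)$ is the inner product of $(1,a)\otimes(1,b)$ with a tensor of norm at most 3.

Each of $j^{-2s}$, $(j^d/M)^{1/2}$ and $M^{-1/2}$ is at most $C\delta_M$. By Chebyshev's inequality we can choose $C_1$ so that, with probability at least $1-\gamma$, the following hold for both arms and all $a,b\in\mathbb H$:

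$$|\hat R(a)-R(a)|\le\lambda|a|_+^2,\qquad|\hat V(b)-V(b)|\le\lambda|b|_+^2,\qquad|(\mathbb E_M-\mathbb E)\psi(a,b)|\le\lambda|a|_+|b|_+.\tag{B.2}$$

*Coverage and length.* On the event (B.2),

$$R(a)+\lambda|a|_+^2\ \le\ \hat R(a)+2\lambda|a|_+^2\ \le\ R(a)+3\lambda|a|_+^2.$$

The middle expression is thus a continuous, strongly convex quadratic. Its minimum is attained, and $R(\hat a)+\lambda|\hat a|_+^2\le\tilde R\le R^*$. The same holds for $V$, so $\hat\rho\le\rho_M$. By (B.1), (B.2), $\kappa<1$ and the Cauchy–Schwarz inequality,

$$\big|\mathbb E_M[\psi(\hat a,\hat b)]-\mathbb E[Y_1(w)]\big|\le\kappa^{-1}\big(R(\hat a)V(\hat b)\big)^{1/2}+\lambda|\hat a|_+|\hat b|_+\le\kappa^{-1}(\tilde R\tilde V)^{1/2}.$$

Adding the two arms gives $|\hat\tau-\tau|\le\hat\rho$.

*Parts (i) and (ii).* Taking $a=b=0$ shows that $R^*$ and $V^*$ stay bounded. If $R$ or $V$ attains zero, the corresponding starred quantity is $O(\lambda)$. This proves (ii).

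For (i), note that $f_g(x)/p_g(x)$ is a bounded function of $(x,D_g)$. Simple completeness makes $\mathcal P_m$ dense. So this function is a mean-square limit of finite sums of terms $h(x)\mathbb E[k(O_I)\mid L_g]$ with $h$ and $k$ bounded. By Jensen's inequality, $h$ and $k$ may be replaced by smooth mean-square approximations. Hence $\inf_{a\in\mathbb H}R(a)=0$, and $R^*\to0$ as $\lambda\to0$.

*Part (iii).* Consider the treated arm. Put $t=e^{-\alpha_g}$, so that $1/e_g(x)=1+te^{-\beta^\top x}$. Choose points $x_1,\dots,x_r$ on a fixed interior segment such that the numbers $y_l=e^{\beta^\top x_l}$ are equally spaced across a fixed interval. Since $e_g(x_l)=y_l/(t+y_l)$, partial fractions give

$$t-\frac{t^{r+1}}{\prod_{l=1}^r(t+y_l)}=c_0+\sum_{l=1}^rc_l\,e_g(x_l),$$

where $c_0=\sum_ly_l$ and $|c_l|=y_l^r/\prod_{k\ne l}|y_k-y_l|$. Equal spacing and Stirling's formula give $|c_l|\le C^r$ for some $C>1$. The fraction on the left is $O(\vartheta^r)$ for some $\vartheta<1$, uniformly over groups.

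Let $K_l$ be a smooth nonnegative bump of radius $h=(\vartheta/2C)^r$ around $x_l$, scaled to integrate to one against the common covariate density. Then $\mathbb E[W_iK_l(X_i)\mid L_g]=e_g(x_l)+O(h)$. With $(w',x')$ taken from one unit of the block, define

$$a(x,o)=1+e^{-\beta^\top x}\Big(c_0+\sum_lc_l\,w'K_l(x')\Big).$$

This function has $R(a)=O(\vartheta^{2r})$ and $\|a\|\le C_2^r$ for a constant $C_2$. Taking $r$ to be a small multiple of $\log M$ makes $R^*$ polynomially small. For the control arm, replace $(W_i,\alpha_g,\beta)$ by $(1-W_i,-\alpha_g,-\beta)$. ∎

**Proof of Theorem 6.** Place a rescaled copy $\phi_k$ of one smooth, nonzero bump inside each of the $j^d$ cubes. Independently in each group, draw independent uniform signs $\xi_k$ and set

$$\eta=\epsilon\sum_k\xi_k\phi_k,\qquad\epsilon=c_1j^{-s}.$$

Let $\sigma_{wg}^2(x)$ be the conditional variance of the outcome. Replace $P_g$ by the distribution with density $1+\eta(x)\zeta_g(y,w,x)$ relative to $P_g$, where

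$$\zeta_g=\frac1{p_{wg}}\Big\{(2w-1)+\big(2-(2w-1)\mu_{wg}\big)\frac{y-\mu_{wg}}{\sigma^2_{wg}}\Big\}.$$

The function $\zeta_g$ is bounded and has mean zero given $(X_i,L_g)$. The perturbation changes $(p_{1g},p_{0g},q_{1g},q_{0g})$ by $(\eta,-\eta,2\eta,2\eta)$ and leaves $f_g$ fixed. For small $c_1$, it defines a population that satisfies Assumptions 3.1–3.3.

Averaging over the signs, the conditional effect at $x$ changes by

$$\frac{(\mu_{1g}-2)\eta^2}{p_{1g}^2-\eta^2}-\frac{(\mu_{0g}+2)\eta^2}{p_{0g}^2-\eta^2}\le-\frac{2\eta^2}{C_0^2}.$$

Since $f_g\ge2\kappa$, the new average effect $\tau'$ satisfies $\tau-\tau'\ge c'\epsilon^2\ge c\,\delta_M$.

To bound the distance between the two data distributions, reveal the original group types, which can only increase it. Put $v_k=\int\phi_k^2\zeta_g^2\,dP_g\le Cj^{-d}$, and let $\xi'$ be an independent copy of $\xi$. For one group, the chi-square divergence satisfies

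$$1+\chi^2=\mathbb E\Big[\Big(1+\epsilon^2\sum_k\xi_k\xi_k'v_k\Big)^n\Big]\le\exp(Cn^2\epsilon^4j^{-d}).$$

For $M$ independent groups the bound is $\exp(Cn^2c_1^4)$, because $Mj^{-4s-d}\le1$. So for small $c_1$ the total variation distance is at most $\gamma$.

Under the original population, the interval then contains $\tau$ with probability at least $1-\gamma$, and $\tau'$ with probability at least $1-2\gamma$. It contains both with probability at least $1-3\gamma$, and on that event its length is at least $c\,\delta_M$. ∎
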